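# A short proof of the oracle property for additive quantile regression in ultra-high dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Sherwood and Maidman (2022) concerns sparse additive quantile regression fitted with B-splines and a nonconvex group penalty. It states that the oracle estimator is a local minimizer of the penalized objective with probability tending to one. We give a short, elementary proof. The oracle estimator is located by integrating two pointwise moment bounds and applying Jensen's inequality. Its effect on the scores of all the inactive covariates is then bounded by a single quantity, the fraction of errors near zero. The proof uses no covering argument, empirical process theory or bound on a random matrix. It needs weaker assumptions on the tuning parameter and on the number of covariates, and it does not require the oracle estimator to be unique.

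**Keywords:** Quantile regression; oracle property; additive models; B-splines; convexity.

## 1. Introduction

Let $(y_i,\mathbf z_i)$, $i=1,\dots,n$, be independent observations, with real responses and with covariate vectors drawn from a common distribution on $[0,1]^{p_n}$. Fix $\tau\in(0,1)$ and suppose that the $\tau$th conditional quantile is an additive function of the first $q_n\ge1$ covariates:

$$
y_i=g_0(\mathbf z_i)+\epsilon_i,\qquad g_0(\mathbf z)=\alpha_0+\sum_{j=1}^{q_n}g_{0j}(z_j),\qquad P(\epsilon_i\le0\mid\mathbf z_i)=\tau. \tag{1}
$$

These $q_n$ covariates are called active. Sherwood and Maidman (2022), hereafter SM, fit (1) with B-splines and a nonconvex penalty on the $L_1$ norm of each group of coefficients. Their main result, Theorem 6, is an oracle property: with probability tending to one, the unpenalized fit on the active covariates is a local minimizer of the penalized objective. Here $q_n$ may diverge and $p_n$ may be exponential in a power of $n$.

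The proof in SM, which is the only one we know, passes through ten lemmas and a preliminary theorem. The rate of the oracle estimator comes from eigenvalue bounds for the sample Gram matrix and a covering argument in the style of He and Shi (1994). The scores of the inactive covariates are handled by a second covering argument and a count of the exactly fitted observations, following Welsh (1989) and Wang et al. (2012).

Related oracle properties are known for linear quantile models (Wang et al., 2012; Fan et al., 2014; Jacobson et al., 2026) and partially linear ones (Sherwood and Wang, 2016). Honda et al. (2019) prove selection consistency in additive quantile models for a weighted group lasso. We keep the usual reduction, found in Fan and Lv (2011), Fan et al. (2014) and SM: it is enough that the active coefficients be large and the inactive scores small. Both probabilistic steps are replaced.

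The first replacement concerns the scores. If a fit is uniformly within $\eta$ of $g_0$, a residual can differ in sign from its error only when $|\epsilon_i|\le\eta$. B-splines take values in $[0,1]$, so every score moves by at most the fraction of such errors. This fraction depends on neither the covariate nor the fit, and Markov's inequality controls it. The observation about signs is classical (Pollard, 1991), and SM use it inside a variance calculation. Applied directly to the scores, it makes their Lemmas 15 and 16 and their treatment of zero residuals unnecessary.

The second replacement concerns the rate. The rate $\sqrt{d/n}$ for $d$ parameters is well known (He and Shao, 2000). Bounds of this kind are usually derived from a uniform deviation inequality, by covering or by symmetrization and contraction (Belloni and Chernozhukov, 2011; Kato, 2012). We use moment bounds at fixed points only. By convexity, one distant point of small loss forces a small average loss on a distant ball, and Fubini's theorem shows that this is unlikely. Localization by convexity is standard (Hjort and Pollard, 1993). Integrating the exponentiated loss is borrowed from the analysis of Bayes and Gibbs estimators (Ibragimov and Has'minskii, 1981; Audibert and Catoni, 2010). A midpoint argument lets us apply it to the minimizer itself.

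Section 2 treats the oracle model, Section 3 states the oracle property, and Section 4 concludes. The Appendix contains the proofs. They quote only Hoeffding's inequality and basic properties of univariate B-splines, and they use no lemma of SM.

## 2. Oracle Model

For covariate $j$, let $b_{j,0},\dots,b_{j,J_n}$ be the B-splines of fixed degree $m$ on $[0,1]$ with $k_n$ internal knots and the usual repeated end knots, where $J_n=k_n+m$. They are nonnegative and sum to one. As in SM, the first is omitted from the design. Put

$$
\boldsymbol\pi_j=(b_{j,1},\dots,b_{j,J_n})^\top,\qquad 
\boldsymbol\Pi_A(\mathbf z)=\big[1,\boldsymbol\pi_1(z_1)^\top,\dots,\boldsymbol\pi_{q_n}(z_{q_n})^\top\big]^\top\in\mathbb R^{d},\qquad d=q_nJ_n+1,
$$

and let $\boldsymbol\Pi(\mathbf z)$ be the corresponding vector for all $p_n$ covariates. With $\rho_\tau(x)=x[\tau-I(x<0)]$, an oracle estimator is any

$$
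\hat{\boldsymbol\gamma}_A\in\operatorname*{argmin}_{\boldsymbol\gamma_A\in\mathbb R^d}\sum_{i=1}^n\rho_\tau\big[y_i-\boldsymbol\Pi_A(\mathbf z_i)^\top\boldsymbol\gamma_A\big]. \tag{2}
$$

Its fitted function is $\hat g=\boldsymbol\Pi_A^\top\hat{\boldsymbol\gamma}_A$, and $\hat{\boldsymbol\gamma}_j\in\mathbb R^{J_n}$ is its block for covariate $j$.

The conditions below are numbered as in SM. Each retains only the part of the original that we need. Constants do not depend on $n$, $i$ or $j$.

**Condition 1** *(Errors)* There are positive constants $\delta,\underline f,\bar f$ such that, given $\mathbf z_i$, the error $\epsilon_i$ has a density lying between $\underline f$ and $\bar f$ on $[-\delta,\delta]$.

**Condition 2** *(Covariates)* The active covariates have a joint density that is at least a constant $c_1>0$ on $[0,1]^{q_n}$.

**Condition 3** *(Splines)* Distinct knots are at least $c_2/k_n$ apart for a constant $c_2>0$, and $k_n\asymp(q_nn)^{1/(2r+1)}$.

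**Condition 4** *(Model size)* $q_n=o(\log n)$.

**Condition 5** *(Approximation)* The constant $r$ exceeds 3, and $\boldsymbol\gamma_{A0}\in\mathbb R^d$ is a nonrandom vector, with blocks $\boldsymbol\gamma_{0j}$, such that $u=\boldsymbol\Pi_A^\top\boldsymbol\gamma_{A0}-g_0$ satisfies

$$
\|u\|_\infty=O(q_nk_n^{-r}). \tag{3}
$$

SM bound the joint density of the covariates from below, and integrating out the inactive ones gives Condition 2. They assume that the $g_{0j}$ are Hölder smooth of order $r$ and define $\boldsymbol\gamma_{A0}$ through the resulting spline approximation bound (Schumaker, 1981). That bound is their equation (4) and our (3).

Write $t_n=\sqrt{d/n}$. Condition 3 gives $q_n^2k_n^{-2r}\asymp q_nk_n/n$, so Conditions 3–5 imply

$$
\|u\|_\infty=O(t_n),\qquad d\asymp q_nk_n=n^{1/(2r+1)+o(1)},\qquad d/\sqrt n\to0. \tag{4}
$$

Let $V=\{\boldsymbol\Pi_A^\top\boldsymbol\beta:\boldsymbol\beta\in\mathbb R^d\}$ and $\|v\|=\{E[v(\mathbf z_1)^2]\}^{1/2}$. Because we work in this population norm, the only fact needed about the design is deterministic.

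**Lemma 1** *Under Conditions 2 and 3 there is a constant $C$ such that every $v=\boldsymbol\Pi_A^\top\boldsymbol\beta$ satisfies*

$$
\|v\|_\infty\le C\sqrt d\,\|v\|,\qquad \max_{1\le j\le q_n}\|\boldsymbol\beta_j\|_1\le Ck_n^{3/2}\|v\|.
$$

In particular, $V$ is a normed space of dimension $d$.

Lemma 1 replaces Lemma 4 of SM, whose lower bound $k_n^{-1}n^{-o(1)}$ on the smallest Gram eigenvalue is too strong as stated. Indeed, the function $b_{1,0}/\sqrt{J_n+1}=(1-\sum_{s\ge1}b_{1,s})/\sqrt{J_n+1}$ has a coefficient vector of unit length, but its mean square is $O(k_n^{-2})$. Our proof shows that their oracle property is unaffected.

**Theorem 2** *Under Conditions 1–5, $\|\hat g-\boldsymbol\Pi_A^\top\boldsymbol\gamma_{A0}\|=O_P(t_n)$. Consequently*

$$
\|\hat g-g_0\|_\infty=O_P\big(d/\sqrt n\big),\qquad 
\max_{1\le j\le q_n}\|\hat{\boldsymbol\gamma}_j-\boldsymbol\gamma_{0j}\|_1=O_P\big(k_n^2\sqrt{q_n/n}\big). \tag{5}
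$$

*All three bounds hold uniformly over the minimizers in (2).*

Theorem 5 of SM also follows, although the oracle property does not need it.

**Corollary 3** *Under Conditions 1–5, $n^{-1}\sum_{i=1}^n[\hat g(\mathbf z_i)-g_0(\mathbf z_i)]^2=O_P(q_nk_n/n)$.*

## 3. Variable Selection

For $\boldsymbol\gamma=(\alpha,\boldsymbol\gamma_1^\top,\dots,\boldsymbol\gamma_{p_n}^\top)^\top$, the penalized objective of SM is

$$
Q(\boldsymbol\gamma)=R(\boldsymbol\gamma)+\sum_{j=1}^{p_n}p_{\lambda,a}(\|\boldsymbol\gamma_j\|_1),\qquad 
R(\boldsymbol\gamma)=\frac1n\sum_{i=1}^n\rho_\tau\big[y_i-\boldsymbol\Pi(\mathbf z_i)^\top\boldsymbol\gamma\big]. \tag{6}
$$

We extend an oracle estimator by zeros and write $\hat{\boldsymbol\gamma}=(\hat{\boldsymbol\gamma}_A^\top,\mathbf 0^\top)^\top$.

**Condition 6** *(Penalty)* The function $p_{\lambda,a}$ has right derivative $\lambda>0$ at zero and is constant on $(a\lambda,\infty)$, where $a>0$ is fixed.

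**Condition 7** *(Signal)* There are constants $c_4\in\big(\frac4{2r+1},\frac{2r-1}{2r+1}\big)$ and $c_5>0$ such that $\|\boldsymbol\gamma_{0j}\|_1\ge c_5n^{-(1-c_4)/2}$ for $1\le j\le q_n$.

Condition 6 covers SCAD (Fan and Li, 2001) and MCP (Zhang, 2010).

**Theorem 4** *Suppose that Conditions 1–7 hold and that*

$$
\lambda=o\big(n^{-(1-c_4)/2}\big),\qquad n^{-1/2}q_nk_n=o(\lambda),\qquad \log p_n=o(n\lambda^2).
$$

*Then, with probability tending to one, every oracle estimator $\hat{\boldsymbol\gamma}$ is a local minimizer of $Q$.*

Theorem 4 contains Theorem 6 of SM. They impose the same upper bound on $\lambda$, together with $n^{-1/2}k_n^2\log n=o(\lambda)$ and $\log p_n=o(n\lambda^2/k_n)$. Since $q_n=o(\log n)$, these imply our last two requirements, each with a factor of $k_n$ to spare.

## 4. Conclusions

The oracle property follows from a norm comparison for splines, a convexity argument for the oracle fit, and a count of small errors. The count suffices because $\lambda$ dominates the uniform error of the oracle fit, as it does throughout the range considered by SM. Smaller values of $\lambda$ would call for a finer argument. Like the original theorem, the result concerns the oracle estimator only. We do not treat the other local minimizers studied in Theorem 7 of SM.

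## 5. Appendix

The letter $C$ denotes a constant depending only on $m$ and the constants in the conditions. Its value may differ between occurrences. We quote two standard results.

* **Stability of B-splines** (DeVore and Lorentz, 1993, Chapter 5, Theorem 4.2). If $h=\sum_{s=0}^{J_n}a_sb_{j,s}$ and $\ell_s$ is the length of the support of $b_{j,s}$, then $\sum_s\ell_sa_s^2\le C\int_0^1h^2$, with $C$ depending only on $m$. Under Condition 3 this gives
$$
\max_s|a_s|\le C\sqrt{k_n}\,\Big(\int_0^1h^2\Big)^{1/2}. \tag{7}
$$
* **Hoeffding's inequality** (Hoeffding, 1963). If $W_1,\dots,W_n$ are independent, have mean zero and lie in a fixed interval of length one, then $P(|n^{-1}\sum_iW_i|>x)\le2e^{-2nx^2}$ for $x>0$.

Let $\psi_\tau(x)=\tau-I(x<0)$. Since $\rho_\tau(x)=\max\{\tau x,(\tau-1)x\}$, the loss is convex and 1-Lipschitz. For all $x$ and $e$, including $e=0$, it satisfies

$$
\rho_\tau(e-x)\ge\rho_\tau(e)-x\psi_\tau(e). \tag{8}
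$$

Define

$$
H_i(x)=E[\rho_\tau(\epsilon_i-x)-\rho_\tau(\epsilon_i)\mid\mathbf z_i]=\int_0^x[P(\epsilon_i\le s\mid\mathbf z_i)-\tau]\,ds.
$$

By (1) and Condition 1,

$$
\underline f x^2/2\le H_i(x)\le\bar fx^2/2\qquad\text{for }|x|\le\delta. \tag{9}
$$

### 5.1 Proof of Lemma 1

Center each component with respect to Lebesgue measure. That is, let $\mu_j=\int_0^1\boldsymbol\pi_j^\top\boldsymbol\beta_j$ and $h_j=\boldsymbol\pi_j^\top\boldsymbol\beta_j-\mu_j$, and put $\sigma_j=(\int_0^1h_j^2)^{1/2}$. Then $v(\mathbf z)=\mu+\sum_jh_j(z_j)$ for a constant $\mu$. These terms are orthogonal in $L_2([0,1]^{q_n})$, so Condition 2 gives

$$
\mu^2+\sum_j\sigma_j^2\le\|v\|^2/c_1.
$$

Because the B-splines sum to one, the coefficients of $h_j$ in the full basis are $-\mu_j,\ \beta_{j1}-\mu_j,\dots,\beta_{jJ_n}-\mu_j$. By (7), each is at most $C\sqrt{k_n}\sigma_j$ in absolute value.

Each $\beta_{js}$ is a difference of two of these coefficients. Hence $\|\boldsymbol\beta_j\|_1\le CJ_n\sqrt{k_n}\sigma_j\le Ck_n^{3/2}\|v\|$.

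Each value of $h_j$ is a convex combination of the same coefficients. Hence, by the Cauchy–Schwarz inequality,

$$
\|v\|_\infty\le|\mu|+C\sqrt{k_n}\sum_j\sigma_j\le C\sqrt d\,\|v\|.\qquad\blacksquare
$$

### 5.2 Proof of Theorem 2

Let $\theta=\min(1,\underline f/8)$. For $v\in V$ write $u_i=u(\mathbf z_i)$ and $v_i=v(\mathbf z_i)$, and define

$$
\xi_i(v)=\rho_\tau(\epsilon_i-u_i-v_i)-\rho_\tau(\epsilon_i-u_i),\qquad L(v)=\theta\sum_{i=1}^n\xi_i(v).
$$

The function $L$ is convex, $L(0)=0$, and $\hat v=\hat g-\boldsymbol\Pi_A^\top\boldsymbol\gamma_{A0}$ minimizes it. Fix $K\ge1$. The constants $C$ below do not depend on $K$.

*Moments at a fixed point.* By Lemma 1 and (4), once $n$ is large, every $v\in V$ with $\|v\|\le(K+1)t_n$ satisfies $\|u\|_\infty+\|v\|_\infty\le\min(\delta,1)$. Take such a $v$. We have $E[\xi_i(v)\mid\mathbf z_i]=H_i(u_i+v_i)-H_i(u_i)$ and $v_i^2/2-u_i^2\le(u_i+v_i)^2\le2u_i^2+2v_i^2$. Thus (9) and (4) give

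$$
2\theta\|v\|^2-Ct_n^2\le E\xi_i(v)\le C(\|v\|^2+t_n^2).
$$

Since $|\xi_i(v)|\le|v_i|\le1$, and $e^{-x}\le1-x+x^2$ for $|x|\le1$,

$$
Ee^{-\theta\xi_i(v)}\le1-\theta E\xi_i(v)+\theta^2\|v\|^2\le\exp(Ct_n^2-\theta^2\|v\|^2).
$$

Using independence and $nt_n^2=d$, we obtain

$$
EL(v)\le C(d+n\|v\|^2),\qquad Ee^{-L(v)}\le\exp(Cd-\theta^2n\|v\|^2). \tag{10}
$$

*Integration.* Consider the ball and the shell

$$
B=\{v\in V:\|v\|\le t_n\},\qquad S=\{v\in V:Kt_n\le\|v\|\le(K+1)t_n\}.
$$

Scale Lebesgue measure on $V$ so that $B$ has volume one. Then $S$ has volume at most $(K+1)^d$. Put

$$
X=\int_BL(v)\,\mathrm dv,\qquad Y=\int_Se^{-L(v)}\,\mathrm dv.
$$

Convexity gives $L(v)+L(-v)\ge0$, so $X\ge0$. By (10) and Fubini's theorem,

$$
EX\le Cd,\qquad EY\le\big[(K+1)e^{C-\theta^2K^2}\big]^d.
$$

Suppose that some minimizer has $\|\hat v\|\ge(2K+1)t_n$. Then the segment from $0$ to $\hat v$ contains a point $w$ with $\|w\|=(2K+1)t_n$ and $L(w)\le0$. For every $v\in B$, the midpoint $(w+v)/2$ lies in $S$ and satisfies $L[(w+v)/2]\le L(v)/2$. Changing variables and then applying Jensen's inequality,

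$$
Y\ge2^{-d}\int_Be^{-L[(w+v)/2]}\,\mathrm dv\ge2^{-d}\int_Be^{-L(v)/2}\,\mathrm dv\ge2^{-d}e^{-X/2}.
$$

So either $X>2Kd$ or $Y\ge(2e^K)^{-d}$. By Markov's inequality, the probability that one of these occurs is at most

$$
C/K+\big[2(K+1)e^{C+K-\theta^2K^2}\big]^d.
$$

This bound tends to zero as $K\to\infty$, uniformly in $d\ge1$. Thus $\|\hat v\|=O_P(t_n)$, uniformly over the minimizers. The bounds (5) follow from Lemma 1 and (4), since $\hat g-g_0=\hat v+u$. $\blacksquare$

### 5.3 Proof of Theorem 4

By assumption $d/\sqrt n=o(\lambda)$ and $\lambda\to0$. Choose $\eta=\eta_n$ with $d/\sqrt n=o(\eta)$ and $\eta=o(\lambda)$, and define

$$
N=\frac1n\sum_{i=1}^nI(|\epsilon_i|\le\eta),\qquad 
T=\max_{1\le j\le p_n,\ 1\le s\le J_n}\Big|\frac1n\sum_{i=1}^nb_{j,s}(z_{ij})\psi_\tau(\epsilon_i)\Big|.
$$

With probability tending to one, the following three statements hold for all oracle estimators.

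(a) $\|\hat g-g_0\|_\infty<\eta$. This is immediate from (5).

(b) $\min_{j\le q_n}\|\hat{\boldsymbol\gamma}_j\|_1>a\lambda$. This follows from (5) and Condition 7, because both $\lambda$ and $k_n^2\sqrt{q_n/n}=n^{-1/2+2/(2r+1)+o(1)}$ are $o(n^{-(1-c_4)/2})$.

(c) $N+T\le\lambda/2$. For large $n$, Condition 1 gives $EN\le2\bar f\eta=o(\lambda)$, so $P(N>\lambda/4)\to0$. The summands in $T$ have mean zero by (1) and lie in $[\tau-1,\tau]$. Hoeffding's inequality therefore gives $P(T>\lambda/4)\le2p_nJ_ne^{-n\lambda^2/8}$. This tends to zero, since $\log p_n=o(n\lambda^2)$ and $\log J_n\le d^2=o(n\lambda^2)$.

The rest of the proof is deterministic. Assume (a)–(c) and fix an oracle estimator $\hat{\boldsymbol\gamma}$. For a vector $\boldsymbol\gamma$, let $\boldsymbol\gamma_A$ denote its first $d$ entries. The inequalities in (a) and (b) are strict. Hence, by continuity and Condition 6, every $\boldsymbol\gamma$ in some neighborhood of $\hat{\boldsymbol\gamma}$ satisfies $\|\boldsymbol\Pi_A^\top\boldsymbol\gamma_A-g_0\|_\infty<\eta$ and

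$$
p_{\lambda,a}(\|\boldsymbol\gamma_j\|_1)=p_{\lambda,a}(\|\hat{\boldsymbol\gamma}_j\|_1)\quad(j\le q_n),\qquad 
p_{\lambda,a}(\|\boldsymbol\gamma_j\|_1)\ge p_{\lambda,a}(0)+\frac\lambda2\|\boldsymbol\gamma_j\|_1\quad(j>q_n). \tag{11}
$$

Take such a $\boldsymbol\gamma$ and let $e_i=y_i-\boldsymbol\Pi_A(\mathbf z_i)^\top\boldsymbol\gamma_A$. Then $|e_i-\epsilon_i|<\eta$, so

$$
|\psi_\tau(e_i)-\psi_\tau(\epsilon_i)|\le I(|\epsilon_i|\le\eta).
$$

As $0\le b_{j,s}\le1$, it follows for all $j$ and all $s\ge1$ that

$$
\Big|\frac1n\sum_{i=1}^nb_{j,s}(z_{ij})\psi_\tau(e_i)\Big|\le T+N\le\frac\lambda2.
$$

Apply (8) with $e=e_i$ and $x=\sum_{j>q_n}\boldsymbol\pi_j(z_{ij})^\top\boldsymbol\gamma_j$, and average over $i$. This yields

$$
R(\boldsymbol\gamma)\ \ge\ \frac1n\sum_{i=1}^n\rho_\tau(e_i)-\frac\lambda2\sum_{j>q_n}\|\boldsymbol\gamma_j\|_1\ \ge\ R(\hat{\boldsymbol\gamma})-\frac\lambda2\sum_{j>q_n}\|\boldsymbol\gamma_j\|_1,
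$$

where the last step uses the definition (2). Adding the penalties and using (11) gives $Q(\boldsymbol\gamma)\ge Q(\hat{\boldsymbol\gamma})$. $\blacksquare$

### 5.4 Proof of Corollary 3

Let $\boldsymbol\phi=(\phi_1,\dots,\phi_d)^\top$ be an orthonormal basis of $V$. Applying Lemma 1 to $\boldsymbol\phi(\mathbf z)^\top\boldsymbol\phi(\cdot)$ shows that $\|\boldsymbol\phi(\mathbf z)\|_2^2\le Cd$ for every $\mathbf z$. The matrix $G=n^{-1}\sum_i\boldsymbol\phi(\mathbf z_i)\boldsymbol\phi(\mathbf z_i)^\top$ has mean $I_d$, and in Frobenius norm

$$
E\|G-I_d\|_F^2\le n^{-1}E\|\boldsymbol\phi(\mathbf z_1)\|_2^4\le Cd^2/n\to0.
$$

Thus, with probability tending to one, $n^{-1}\sum_iv(\mathbf z_i)^2\le2\|v\|^2$ for all $v\in V$. Take $v=\hat v$ and use Theorem 2 and $\|u\|_\infty=O(t_n)$. $\blacksquare$
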